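# Turnstile Algorithms for Polynomial-Length Streams Become Linear Sketches with Only $1+\varepsilon$ Times as Many States

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear sketch of $x\in\{-m,\ldots,m\}^n$ is the image of $x$ under a random homomorphism from $\mathbb Z^n$ to a finite abelian group. Li, Nguyễn and Woodruff showed that one-pass turnstile algorithms which tolerate extremely long streams can be replaced by linear sketches. Jiang, Liu and Yu brought the required length down to a polynomial, with a multiplicative loss in the number of bits.

We remove this loss. If a one-pass randomized algorithm with $K$ states solves a problem on all streams of at most $\mathrm{poly}(n,m,1/\varepsilon)$ unit updates, then a linear sketch with at most $(1+\varepsilon)K$ states solves it, with failure probability larger by at most $\varepsilon$. The problem may be any relation. The sketch is non-uniform, and random bits are not counted; $O(\log n+\log\log m+\log(1/\varepsilon))$ of them suffice for the sketch. The factor $1+\varepsilon$ cannot be replaced by $1$ unless the streams have length exponential in $n$. The conclusion also holds for algorithms that are correct only on randomly ordered streams with polynomially many cancelling pairs of updates in each coordinate.

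## 1 Introduction

A turnstile stream describes a vector $x\in\mathbb Z^n$ by a sequence of updates $x\leftarrow x\pm e_i$, starting from zero. At the end, $x$ is promised to lie in $Q=\{-m,\ldots,m\}^n$, and an algorithm which has read the stream once must answer a question about it. The usual way to do this is to maintain a linear sketch $\phi(x)$, where $\phi$ is a random homomorphism from $\mathbb Z^n$ to a finite abelian group $G$. In coordinates, $\phi(x)=Ax \bmod p$ for an integer matrix $A$ and a vector $p$ of moduli. A sketch ignores the order and the length of the stream, and sketches of different streams can be added. How much space do these properties cost?

Li, Nguyễn and Woodruff [15], building on Ganguly [8], proved that an $S$-bit algorithm yields an integer sketch $Ax$ with $O(S\log m)$ bits. If moduli are allowed, their argument loses only an additive logarithmic term; see Ai, Hu, Li and Woodruff [1], who also extend it to strict turnstile streams. These reductions need the algorithm to be correct on streams of at least doubly exponential length. Some assumption on the length is necessary, since Kallaugher and Price [14] gave exponential separations for streams of linear length.

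Polynomial length was first reached for updates modulo a fixed integer by Hosseini, Lovett and Yaroslavtsev [11], whose sketches have dimension $O(S)$. The closest earlier work is that of Jiang, Liu and Yu [13], who reached polynomial length over the integers. Their April 2026 preprint obtains $O(S)$ measurements and $O(S\log S)$ bits in general, and $O(S)$ bits for smooth problems under suitable input distributions. Their framework is used in [3] to transfer a sketching lower bound with a constant-factor loss.

Each of these bounds for polynomial-length streams loses at least a constant factor in the number of bits, and so a power in the number of states. This leaves room for a nonlinear algorithm that beats every sketch by a constant factor on streams of any polynomial length.

**Our Contributions:** We show that there is no such algorithm. Suppose that a one-pass algorithm with $K$ states solves a problem with failure probability $\delta$ on all streams of length at most $L=\tilde O(n^{27}m^3/\varepsilon^5)$. Then a linear sketch with
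$$|G|\le(1+\varepsilon)K$$
solves the problem with failure probability at most $\delta+\varepsilon$ on every input (Theorem 10). Thus $S$ bits become $S+\log_2(1+\varepsilon)$ bits. No smoothness of the problem is assumed, and the algorithm is not charged for randomness. Strict turnstile algorithms are covered as well. The factor $1+\varepsilon$ cannot be replaced by $1$ for streams shorter than $2^{n-3}$ (Theorem 13). We have not optimized the degree of $L$.

A conclusion in the form given in [15] follows. At the cost of another $\varepsilon$ in failure probability, the sketch can be drawn uniformly from $O(\varepsilon^{-2}n\log m)$ choices, and it can be read off from $Ax$ for a $0/1$ matrix $A$ with at most $2S+2$ rows (Corollary 12).

*Random Order.* The algorithm need only be correct on one distribution of streams for each $x$. Take $N+x_i$ copies of $e_i$ and $N$ copies of $-e_i$ for each $i$, where $N$ is a large enough polynomial, and present them in uniformly random order. A $K$-state algorithm for these streams also gives a sketch with $(1+\varepsilon)K$ states (Theorem 11). So once there are enough cancellations, random order saves essentially no space for any problem.

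*Communication Complexity.* A sketch gives a public-coin simultaneous protocol for any number of players whose vectors sum to $x$: each sends one element of $G$. Hence lower bounds on the message length in that model transfer to polynomial-length streams with their leading constants, up to the change of $\varepsilon$ in failure probability.

*Direct Sums.* Our proof bounds the size of the sketch by the information that the algorithm retains. Consider $t$ interleaved instances of a problem, where each answer must be correct whenever its own instance meets the promise. On polynomial-length streams, the space per instance is at least the optimal expected size of a sketch, up to $\varepsilon$ in both size and failure probability. This is attained for large $t$ (Theorem 14).

*Non-uniformity.* As in [15], we do not bound the resources needed to describe $\phi$ or to decode. Our $K$ counts all states used on streams of length at most $L$, whereas [15] counts states reached by streams of any length with a bounded final vector.

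**Our Techniques:** The outer argument follows [11, 13]. We feed the algorithm $k$ random blocks, cancel them with a last block, and condition on the states between blocks. The blocks remain independent. It then suffices to find a subgroup $M\subseteq\mathbb Z^n$ whose short vectors nearly preserve the distribution of the sum of the blocks. The sketch is $x+M$. As in these works, $M$ comes from the large Fourier coefficients, which are controlled by an argument of Chang's type [7].

The difficulty is the index of $M$. The large coefficients are generated by up to $\Theta(S)$ frequencies, so a loss of a constant factor per frequency would already be too much. We first use one entropy inequality to show that a smoothed Bohr set of these frequencies has density at least $e^{-O(\varepsilon)}/K$.

The main step turns this Bohr set into a subgroup with no further loss (Theorem 4). The density of the Bohr set is bounded by the Gaussian mass of a lattice in $\mathbb R^n\times\mathbb R^r$, and a suitable subgroup corresponds to a sublattice of rank $n$ which is almost parallel to $\mathbb R^n$. We find a sublattice that accounts for the Gaussian mass and then round it to one of the desired shape. Both operations lose a polynomial factor, but only for each direction in which the sublattice has the wrong shape. Every such direction also gains a factor equal to the width of the random blocks, which we are free to make larger.

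## 2 Preliminaries

**Notation.** Throughout, $n,m\ge2$ and $0<\varepsilon\le1/2$, and $\tilde O$ hides powers of $\log(nm/\varepsilon)$. Let $\mathbb T=\mathbb R/\mathbb Z$ and $\chi(t)=\exp(2\pi it)$. We write $\|t\|_{\mathbb T}$ for the distance from $t$ to $\mathbb Z$; for a vector it is the maximum over coordinates. For $\mu\in\ell_1(\mathbb Z^n)$, let $\hat\mu(\theta)=\sum_x\mu(x)\chi(\theta\cdot x)$ and $\mu_{+v}(x)=\mu(x-v)$. Relative entropy $\mathrm{KL}$ and entropy $H$ are in nats, and $d_{TV}$ is total variation distance.

**Stream Automata and Linear Sketches.** A *problem* $P$ specifies a domain $\mathcal D\subseteq Q$ and a set of valid answers for each $x\in\mathcal D$. A stream is a sequence over $\{\pm e_1,\ldots,\pm e_n\}$, and its frequency vector is its sum. Correctness is required only when this vector lies in $\mathcal D$.

**Definition 1.** *An algorithm with $K$ states draws a random string, which determines an initial state, a transition rule and an output rule on a set of $K$ states. A transition depends on the current state and update. Transitions and outputs may also use fresh random bits.*

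**Definition 2.** *A linear sketch is a random triple consisting of a finite abelian group $G$, a homomorphism $\phi:\mathbb Z^n\to G$ and a decoder $\mathrm{dec}$ defined on $G$. It has failure probability $\delta$ if, for every $x\in\mathcal D$, the answer $\mathrm{dec}(\phi(x))$ is valid for $x$ with probability at least $1-\delta$.*

**Lattices and Gaussians.** For a lattice $\Lambda$, let $\Lambda^*$ be its dual within its span, $\det\Lambda$ its covolume, and $\lambda_1(\Lambda)$ the length of a shortest nonzero vector. The zero lattice has determinant $1$ and $\lambda_1=\infty$. A sublattice $\Lambda'$ is *primitive* if $\Lambda'=\Lambda\cap\operatorname{span}\Lambda'$. In that case $\Lambda/\Lambda'$ denotes the projection of $\Lambda$ orthogonal to $\Lambda'$. If $z$ is a primitive vector of $\Lambda^*$, then $\det(\Lambda\cap z^\perp)=\|z\|_2\det\Lambda$.

Put $\rho(y)=\exp(-\pi\|y\|_2^2)$, and for a set let $\rho$ denote the sum over its points. Given $R\ge1$, let $\gamma_1$ be the distribution on $\mathbb Z$ proportional to $\rho(a/R)$, and let $\gamma=\gamma_1^{\otimes n}$. The following facts are standard (see [2]); Appendix A contains proofs.

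**Proposition 1.** *Let $\Lambda$ be a lattice of rank $d$.*

1. $\rho(\Lambda)=\rho(\Lambda^*)/\det\Lambda$.
2. *If $\Lambda'$ is a primitive sublattice, then $\rho(\Lambda)\le\rho(\Lambda')\rho(\Lambda/\Lambda')$.*
3. *If $t\ge1$, then $\rho(\Lambda)\le t^d\rho(t\Lambda)$.*
4. *If $\lambda_1(\Lambda)\ge c\ge 1$ and $c^2\ge d$, then $\rho(\Lambda)\le1+e^{-c^2}$.*
5. *$\gamma_1(a)\le\rho(a/R)/R$, and $0<\hat\gamma_1(t)\le\rho(R(\mathbb Z+t))\le3\exp(-\pi R^2\|t\|_{\mathbb T}^2)$.*
6. *If $a\sim\gamma_1$, then $\mathbb E\,a^2\le R^2$ and $\Pr\{|a|>t\}\le2\exp(-\pi t^2/R^2)$.*

## 3 From Bohr Sets to Subgroups

The first lemma finds a sublattice whose determinant accounts for the Gaussian mass of a lattice. It loses almost nothing if that sublattice has a prescribed rank $n$. The two minimizers in its proof are taken from the canonical filtration [10], and splitting Gaussian mass along this filtration is a device used in [17].

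**Lemma 2.** *Let $\Lambda$ be a lattice of rank at most $c^2$, where $c\ge1$, and let $n$ be an integer. There is a sublattice $\Lambda'$ with*
$$\rho(\Lambda)\det\Lambda'\le(1+e^{-c^2})^3\,c^{\,6|\operatorname{rank}\Lambda'-n|}.$$

*Proof.* Let $\Lambda_1$ minimize $c^{\operatorname{rank}\Lambda'}\det\Lambda'$ over all sublattices $\Lambda'$, including zero. Let $\Lambda_2$ minimize $c^{-\operatorname{rank}\Lambda'}\det\Lambda'$ over sublattices containing $\Lambda_1$. The minima exist because determinants of sublattices are lengths of vectors in the lattices $\bigwedge^j\Lambda$. Both minimizers are primitive. Put $d=\operatorname{rank}\Lambda_2-\operatorname{rank}\Lambda_1$. Then
$$\lambda_1(\Lambda_1^*)\ge c,\qquad\lambda_1(\Lambda/\Lambda_1)\ge1/c,\qquad\lambda_1(\Lambda/\Lambda_2)\ge c,\qquad\det\Lambda_2\le c^d\det\Lambda_1 .$$
The first inequality compares $\Lambda_1$ with $\Lambda_1\cap z^\perp$ for a shortest $z\in\Lambda_1^*$. The next two compare $\Lambda_1$ and $\Lambda_2$ with the lattices obtained by adjoining one vector. The last compares $\Lambda_2$ with $\Lambda_1$.

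Write $\zeta=e^{-c^2}$. By Proposition 1(1) and (4), $\rho(\Lambda_1)\le(1+\zeta)/\det\Lambda_1$ and $\rho(\Lambda/\Lambda_2)\le1+\zeta$. Since $\Lambda_2/\Lambda_1\subseteq\Lambda/\Lambda_1$, part (3) with $t=c^2$ and part (4) give $\rho(\Lambda_2/\Lambda_1)\le c^{2d}(1+\zeta)$. Part (2) now gives
$$\rho(\Lambda)\le(1+\zeta)^3c^{2d}/\det\Lambda_1 .$$
Hence $\rho(\Lambda)\det\Lambda_j\le(1+\zeta)^3c^{3d}$ for both $j=1$ and $j=2$. One of the two ranks differs from $n$ by at least $d/2$. □

Now let $\Theta$ be a real $r\times n$ matrix with $r\ge1$ and rows $\theta_1,\ldots,\theta_r$. Define
$$\Lambda_\Theta=\{(v,\Theta v-w):v\in\mathbb Z^n,\ w\in\mathbb Z^r\}\subseteq\mathbb R^n\times\mathbb R^r .$$
Fix a sublattice $\Lambda'$ and a matrix whose columns are a basis of it. For $I\subseteq[n]$ and $J\subseteq[r]$ with $|I|+|J|=\operatorname{rank}\Lambda'$, let $\Delta_{I,J}$ be the absolute value of the minor on rows $I$ of the first block and rows $J$ of the second. An empty minor is $1$. Put
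$$\kappa(I,J)=n-|I|+|J|,$$
which counts the wrong directions, and note that $\kappa(I,J)\ge|\operatorname{rank}\Lambda'-n|$. The next proof pivots on a minor of maximal weighted volume, in the manner of [9].

**Lemma 3.** *For every sublattice $\Lambda'\subseteq\Lambda_\Theta$ and integer $q\ge1$ there is a subgroup $M\subseteq\mathbb Z^n$ such that*

1. $[\mathbb Z^n:M]\le\max_{I,J}\,(2q)^{\kappa(I,J)}\Delta_{I,J}$;
2. *$\|\Theta x\|_{\mathbb T}\le4nr\|x\|_1/q$ for all $x\in M$.*

*Proof.* Put $u=q/(nr)$ and choose $(I,J)$ to maximize $u^{\kappa(I,J)/2}\Delta_{I,J}$. Then $\Delta_{I,J}>0$, so $(v_I,y_J)$ are coordinates for the points $(v,y)$ of $\operatorname{span}\Lambda'$. Writing bars for complements, we have
$$v_{\bar I}=T_1v_I+T_2y_J,\qquad y_{\bar J}=T_3v_I+T_4y_J$$
on this span. By Cramer's rule, each entry of a $T_j$ has absolute value $\Delta_{I',J'}/\Delta_{I,J}$, where $(I',J')$ is obtained by exchanging one row. The exchange changes $\kappa$ by $0,-2,+2,0$ for $T_1,T_2,T_3,T_4$ respectively. By maximality, the entries of these matrices are bounded in absolute value by $1,u,1/u,1$ respectively.

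Write $\Theta=\Theta'+E$, where $q\Theta'$ is an integer matrix and the entries of $E$ have absolute value at most $1/(2q)$. Define
$$\Lambda_0=\{(v,y)\in\Lambda':y_J=(Ev)_J\},\qquad M=\{v+qz:(v,y)\in\Lambda_0,\ z\in\mathbb Z^n,\ z_I=0\}.$$

We first bound the index. Let $\Psi(v,y)=(v_I,\,q(y-Ev)_J)$. On $\Lambda_\Theta$ we have $y-Ev=\Theta'v-w$, so $\Psi$ maps $\Lambda'$ into $\mathbb Z^I\times\mathbb Z^J$. In the coordinates $(v_I,y_J)$, the map $\Psi$ is block triangular with determinant $q^{|J|}\det(\mathrm{Id}-E_{J,\bar I}T_2)$. The entries of $E_{J,\bar I}T_2$ have absolute value at most $nu/(2q)=1/(2r)$, so its eigenvalues have modulus at most $1/2$. Therefore $\Psi(\Lambda')$ has finite index, at most $(3q/2)^{|J|}\Delta_{I,J}$, in $\mathbb Z^I\times\mathbb Z^J$.

The intersection of $\Psi(\Lambda')$ with $\mathbb Z^I\times\{0\}$ is $M_I\times\{0\}$, where $M_I$ is the projection of $M$ to $\mathbb Z^I$. So $[\mathbb Z^I:M_I]$ obeys the same bound. As $M$ contains $q\mathbb Z^{\bar I}$,
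$$[\mathbb Z^n:M]\le q^{n-|I|}(3q/2)^{|J|}\Delta_{I,J}\le(2q)^{\kappa(I,J)}\Delta_{I,J}.$$

For the second property, let $x=v+qz$ with $(v,y)\in\Lambda_0$ and $z_I=0$. Then $v_I=x_I$ and $\|y_J\|_\infty\le\|v\|_1/(2q)$. The formula for $v_{\bar I}$ gives
$$\|v\|_1\le(1+|\bar I|)\|x_I\|_1+nur\|y_J\|_\infty\le n\|x\|_1+\tfrac12\|v\|_1 ,$$
where we used that $1+|\bar I|\le n$ unless $I$ is empty. Thus $\|v\|_1\le2n\|x\|_1$ and $\|y_J\|_\infty\le n\|x\|_1/q$. The formula for $y_{\bar J}$ gives
$$\|y_{\bar J}\|_\infty\le\|x\|_1/u+r\|y_J\|_\infty\le2nr\|x\|_1/q .$$
Finally, $\Theta x\equiv y+E(x-v)\pmod{\mathbb Z^r}$, and $\|E(x-v)\|_\infty\le(2n+1)\|x\|_1/(2q)\le2n\|x\|_1/q$. Adding the bounds proves the claim. □

**Theorem 4.** *Let $q\ge1$ be an integer, $c^2\ge n+r$ and $R=2c^6q$. Put*
$$\beta=\mathop{\mathbb E}_{x\sim\gamma}\ \prod_{j=1}^r\hat\gamma_1(\theta_j\cdot x).$$
*There is a subgroup $M\subseteq\mathbb Z^n$ of index at most $(1+e^{-c^2})^3/\beta$ such that $\|\Theta x\|_{\mathbb T}\le4nr\|x\|_1/q$ for all $x\in M$.*

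*Proof.* Let $g(v,y)=(v/R,Ry)$. By Proposition 1(5), $\beta\le R^{-n}\rho(g\Lambda_\Theta)$. Apply Lemma 2 to $g\Lambda_\Theta$, and call the resulting sublattice $g\Lambda'$. By the Cauchy–Binet formula, $\det(g\Lambda')\ge R^{|J|-|I|}\Delta_{I,J}$ for every $(I,J)$. Hence
$$\beta R^{\kappa(I,J)}\Delta_{I,J}\le\rho(g\Lambda_\Theta)\det(g\Lambda')\le(1+e^{-c^2})^3c^{6\kappa(I,J)}.$$
Since $R/c^6=2q$, this says that $(2q)^{\kappa(I,J)}\Delta_{I,J}\le(1+e^{-c^2})^3/\beta$. Now apply Lemma 3. □

## 4 Reduction to Linear Sketches

We fix the following parameters:
$$s=\lceil n\ln(2m+1)\rceil,\qquad r=3s,\qquad\ell=\lceil4/\varepsilon\rceil,\qquad q=40n^2r^2m\ell,$$
$$c^2=4s+\lceil\ln(1/\varepsilon)\rceil,\qquad R=2c^6q,\qquad B=\lceil cR\rceil,\qquad\eta=\frac{\varepsilon^2}{100s},\qquad\alpha=\frac{\eta}{(rR)^2}.$$
Let $k$ be the least positive integer with
$$4(2kB+1)^ne^{-k\alpha/2}\le\varepsilon,\tag{1}$$
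and put $W=n(2kB+m)$. Note that $s\ge n\ge2$, $c^2\ge n+r$ and $k\ge2/\alpha\ge\varepsilon^{-2}$. Also $B=\tilde O(n^{7.5}m/\varepsilon)$ and $k=\tilde O(n^{18}m^2/\varepsilon^4)$, so $W=\tilde O(n^{27}m^3/\varepsilon^5)$.

Let $\gamma_B$ be $\gamma$ conditioned on the box $[-B,B]^n$. By Proposition 1(6), the complement of the box has $\gamma$-measure at most $2ne^{-\pi c^2}\le\varepsilon/16$. Thus every distribution $\mu$ on the box satisfies
$$\mathrm{KL}(\mu\|\gamma)\le\mathrm{KL}(\mu\|\gamma_B)+\varepsilon/8.\tag{2}$$

For distributions $\mu_1,\ldots,\mu_k$ on the integer points of the box, define
$$h=\frac1k\sum_{i}\mathrm{KL}(\mu_i\|\gamma_B),\qquad\psi(\theta)=\frac1k\sum_i\bigl(1-|\hat\mu_i(\theta)|^2\bigr),\qquad\Omega=\{\theta\in\mathbb T^n:\psi(\theta)\le\alpha\}.$$
Let $i$ be uniform in $[k]$ and, given $i$, let $X,X'\sim\mu_i$ be independent. Then $\psi(\theta)=\frac12\mathbb E|1-\chi(\theta\cdot(X-X'))|^2$, so $\sqrt\psi$ is even and subadditive. In particular,
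$$\psi\Bigl(\sum_ja_j\theta_j\Bigr)\le\alpha\|a\|_1^2\qquad\text{for }\theta_j\in\Omega\text{ and }a_j\in\mathbb Z.\tag{3}$$

The next lemma is the only one that uses $h$ directly. Entropy was applied to large spectra in a different way in [12].

**Lemma 5.** *Suppose that $h\le s$. Let $\xi$ be a random element of $\mathbb T^n$ with $\mathbb E\,\psi(\xi)\le\eta$, such that $f(x)=\mathbb E\,\chi(\xi\cdot x)$ is real and nonnegative for all $x\in\mathbb Z^n$. Then $\beta=\mathbb E\,\hat\gamma(\xi)$ satisfies $\ln(1/\beta)\le h+\varepsilon/2$.*

*Proof.* Take $i,X,X'$ as above and an independent $V\sim\gamma$. Since $\hat\gamma\ge0$,
$$p:=\mathbb Ef(X-X')=1-\mathbb E\,\psi(\xi)\ge1-\eta,\qquad p':=\mathbb Ef(V-X')=\mathbb E\bigl[\hat\gamma(\xi)\overline{\hat\mu_i(\xi)}\bigr]\le\beta .$$
By (2), the relative entropy of $(i,X,X')$ with respect to $(i,V,X')$ is at most $h+\varepsilon/8$. Apply data processing to the map which sends $(i,y,y')$ to a coin of bias $f(y-y')\in[0,1]$. With $H_2$ the binary entropy, we get
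$$h+\varepsilon/8\ge p\ln(1/p')-H_2(p)\ge(1-\eta)\ln(1/\beta)-H_2(\eta).$$
We have $H_2(\eta)\le2\sqrt\eta\le\varepsilon/5$. Therefore
$$\ln(1/\beta)\le(1+2\eta)(h+\varepsilon/8+\varepsilon/5)\le h+\varepsilon/8+\varepsilon/5+4\eta s\le h+\varepsilon/2.\qquad\square$$

**Lemma 6.** *Suppose that $h\le s$. There are $\theta_1,\ldots,\theta_r\in\Omega$ such that every $\theta\in\Omega$ satisfies $\|\theta-\sum_ja_j\theta_j\|_{\mathbb T}\le1/q$ for some $a\in\{-1,0,1\}^r$.*

*Proof.* Call a sequence in $\Omega$ *separated* if $\|\sum_ja_j\theta_j\|_{\mathbb T}>1/q$ for every nonzero choice of coefficients in $\{-1,0,1\}$. Suppose that there is a separated sequence of length $r$. Let $\xi=\sum_ja_j\theta_j$, where the $a_j$ are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Then $f(x)=\prod_j\cos^2(\pi\theta_j\cdot x)\ge0$, and $\mathbb E\,\psi(\xi)\le\alpha r^2\le\eta$ by (3). Proposition 1(5) gives
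$$\mathbb E\,\hat\gamma(\xi)\le2^{-r}+3\exp(-\pi R^2/q^2)\le2^{1-r}.$$
Lemma 5 then yields $(3s-1)\ln2\le s+1/2$, which is false for $s\ge2$.

So a maximal separated sequence has fewer than $r$ terms. Appending any $\theta\in\Omega$ to it creates a combination of norm at most $1/q$ in which $\theta$ has coefficient $\pm1$. This is the required approximation. Pad the sequence with zeros to length $r$. □

**Theorem 7.** *Let $\mu_1,\ldots,\mu_k$ be any distributions on $\mathbb Z^n\cap[-B,B]^n$, and let $\nu=\mu_1*\cdots*\mu_k$. There is a subgroup $M\subseteq\mathbb Z^n$ such that*

1. $\ln[\mathbb Z^n:M]\le h+\varepsilon$;
2. *$d_{TV}(\nu,\nu_{+v})\le\varepsilon$ for every $v\in M$ with $\|v\|_\infty\le2m$.*

*Proof.* If $h>s$, take $M=(2m+1)\mathbb Z^n$. Otherwise take $\theta_1,\ldots,\theta_r$ from Lemma 6, and let $\xi=\sum_ja_j\theta_j$ with independent $a_j\sim\gamma_1$. Then $f(x)=\prod_j\hat\gamma_1(\theta_j\cdot x)>0$. By (3) and Proposition 1(6), $\mathbb E\,\psi(\xi)\le\alpha r^2R^2=\eta$. Moreover $\mathbb E\,\hat\gamma(\xi)=\mathbb E_{x\sim\gamma}f(x)$ is the quantity $\beta$ of Theorem 4, applied to real representatives of the $\theta_j$. By Lemma 5, the subgroup $M$ given by that theorem satisfies
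$$\ln[\mathbb Z^n:M]\le h+\varepsilon/2+3e^{-c^2}\le h+\varepsilon .$$

Fix $v\in M$ with $\|v\|_\infty\le2m$. By Lemma 6 and Theorem 4,
$$\|\theta\cdot v\|_{\mathbb T}\le(4nr^2+1)\frac{2nm}q\le\frac1{4\ell}\qquad\text{for all }\theta\in\Omega.\tag{4}$$
For $\theta\notin\Omega$ we have $|\hat\nu(\theta)|^2\le e^{-k\psi(\theta)}\le e^{-k\alpha}$.

We finish with the classical proof of Bernstein's inequality by a triangle wave. Let $b$ be the triangle wave of period $1/\ell$ and amplitude $1/(4\ell)$ with $b(t)=t$ for $|t|\le1/(4\ell)$. It is a function on $\mathbb T$, and
$$b(t)=\frac2{\pi^2\ell}\sum_{j\ge1\text{ odd}}(-1)^{(j-1)/2}\,\frac{\sin(2\pi j\ell t)}{j^2}.$$
Its Fourier coefficients have $\ell_1$ norm $1/(4\ell)$. This norm is submultiplicative, so expanding the exponential gives
$$1-\chi(b(t))=\sum_{j\in\mathbb Z}g_j\chi(jt),\qquad\sum_j|g_j|\le e^{\pi/(2\ell)}-1\le\varepsilon/2 .$$
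Put $F=\sum_jg_j\nu_{+jv}$, so that $\|F\|_1\le\varepsilon/2$. The Fourier transform of $\nu-\nu_{+v}-F$ is
$$\bigl(\chi(b(\theta\cdot v))-\chi(\theta\cdot v)\bigr)\hat\nu(\theta).$$
It vanishes on $\Omega$ by (4), and has modulus at most $2e^{-k\alpha/2}$ elsewhere. By Fourier inversion, $|\nu-\nu_{+v}-F|\le2e^{-k\alpha/2}$ pointwise. The support of $\nu-\nu_{+v}$ has at most $2(2kB+1)^n$ points. Summing over them and using (1) gives $\|\nu-\nu_{+v}\|_1\le\varepsilon/2+\varepsilon$, which proves the second property. □

**Lemma 8.** *Let $(\tau,Y)$ be random variables such that, given $\tau$, the vector $Y$ has distribution $\mu_1^\tau*\cdots*\mu_k^\tau$ for distributions $\mu_i^\tau$ on the box. Let $h(\tau)$ be the corresponding value of $h$. Suppose that a function $\mathrm{out}$ has the property that, for each $x\in\mathcal D$, the answer $\mathrm{out}(\tau,x-Y)$ is valid for $x$ with probability at least $1-\delta$. Then there is a linear sketch with failure probability at most $\delta+\varepsilon$ whose group $G_\tau$ satisfies $\ln|G_\tau|\le h(\tau)+\varepsilon$.*

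*Proof.* The sketch draws $(\tau,Y)$ and maintains $x+M_\tau\in G_\tau=\mathbb Z^n/M_\tau$, where $M_\tau$ comes from Theorem 7. In each coset that meets $\mathcal D$, fix a representative $x'\in\mathcal D$ depending only on $\tau$ and the coset. The decoder returns $\mathrm{out}(\tau,x'-Y)$.

For $x\in\mathcal D$, the vector $v=x-x'$ lies in $M_\tau$ and has $\|v\|_\infty\le2m$. Given $\tau$, the distribution of $x'-Y=x-(Y+v)$ is therefore within $\varepsilon$ of that of $x-Y$. □

A *$K$-message protocol* has $k+1$ players, who hold vectors $z_1,\ldots,z_{k+1}\in\mathbb Z^n$ and have public and private randomness. In turn, each of the first $k$ players sends one of $K$ messages to the next player. The last player outputs an answer for $x=\sum_iz_i$. The input is *admissible* if $x\in\mathcal D$ and $\|z_i\|_\infty\le B$ for $i\le k$. An admissible input has $\sum_i\|z_i\|_1\le W$.

**Theorem 9.** *If a $K$-message protocol solves $P$ with failure probability at most $\delta$ on every admissible input, then $P$ has a linear sketch with failure probability at most $\delta+2\varepsilon$ in which always $|G|\le e^{2\varepsilon}K$.*

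*Proof.* Let $\omega$ comprise all the random bits of the protocol. Give the first $k$ players independent inputs $X_1,\ldots,X_k\sim\gamma_B$, and give the last player $x-Y$, where $Y=\sum_iX_i$. Let $\tau$ consist of $\omega$ and the $k$ messages. The pair $(\tau,Y)$ does not depend on $x$, and the output is a function of $\tau$ and $x-Y$.

Given $\omega$, the inputs $(X_1,\ldots,X_k)$ that produce a specified sequence of messages form a product set $A_1\times\cdots\times A_k$. So, given $\tau$, the $X_i$ are independent, and $\mu_i^\tau$ is $\gamma_B$ conditioned on $A_i$. It follows that
$$e^{-kh(\tau)}=\prod_i\gamma_B(A_i)$$
is the probability of the messages given $\omega$. There are at most $K^k$ sequences of messages, whence
$$\Pr\{h(\tau)>\ln K+\varepsilon\}\le e^{-k\varepsilon}\le e^{-1/\varepsilon}\le\varepsilon .$$
Take the sketch of Lemma 8, and replace it by the trivial sketch whenever $h(\tau)>\ln K+\varepsilon$. □

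We can now state the main theorem.

**Theorem 10.** *There is $L=\tilde O(n^{27}m^3/\varepsilon^5)$ with the following property. Suppose that an algorithm with $K$ states solves $P$ with failure probability at most $\delta$ on every stream of length at most $L$. Then $P$ has a linear sketch such that*

1. *$|G|\le(1+\varepsilon)K$ for every choice of its randomness;*
2. *its failure probability is at most $\delta+\varepsilon$ on every $x\in\mathcal D$.*

*If $\mathcal D$ consists of nonnegative vectors, it suffices that the algorithm be correct on streams all of whose prefixes have nonnegative frequency vectors.*

*Proof.* Use the parameters of this section with $\varepsilon/4$ in place of $\varepsilon$, and let $L=2W$. Player $i$ feeds $z_i$ to the algorithm as $\|z_i\|_1$ unit updates and passes on the state. This is a $K$-message protocol, and Theorem 9 applies. Note that $e^{\varepsilon/2}\le1+\varepsilon$.

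For the last assertion, the first player begins by inserting $kB$ copies of every $e_j$, and the last player feeds $z_{k+1}-kB\cdot\mathbf 1$. Each coordinate moves monotonically while a vector is being fed, so it stays nonnegative. The length is at most $W+2nkB\le L$. □

*Remark.* If transitions and outputs may depend on the position in the stream, as in a read-once branching program, the first part of the theorem holds with $2K$ in place of $K$. Player $i\le k$ pads with pairs $e_1,-e_1$ until the position is $i(nB+1)$ or $i(nB+1)+1$, and sends one more bit to say which. The factor $2$ is needed, because the position reveals $\sum_jx_j\bmod2$ to an algorithm with one state.

The next proof divides a randomly ordered stream at random among the players, as in [6].

**Theorem 11.** *There is $N_0=\mathrm{poly}(n,m,1/\varepsilon)$ with the following property. Fix $N\ge N_0$. For $x\in\mathcal D$, let $\sigma_x$ be a uniformly random ordering of the multiset with $N+x_j$ copies of $e_j$ and $N$ copies of $-e_j$ for each $j$. If an algorithm with $K$ states fails on $\sigma_x$ with probability at most $\delta$ for every $x\in\mathcal D$, then $P$ has a linear sketch as in Theorem 10.*

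*Proof.* Put $\varepsilon'=\varepsilon/4$, use the parameters for $\varepsilon'$, and let $N_0=W+\lceil kW^2/\varepsilon'^2\rceil$. Let $C(T)\in\mathbb Z^{k+1}$ be the vector of counts when $T$ balls are thrown independently and uniformly into $k+1$ cells. One can generate $\sigma_x$ by throwing each update into a cell, shuffling each cell and concatenating. The counts of $e_j$ and $-e_j$ are then independent, and distributed as $C(N+x_j)$ and $C(N)$.

The players publicly draw independent copies $C^{+j},C^{-j}$ of $C(N)$ for all $j$. Player $i$ takes $C^{+j}_i+(z_i)_j$ copies of $e_j$, or none if this number is negative, and $C^{-j}_i$ copies of $-e_j$. The player feeds these updates to the algorithm in random order and passes on the state.

Let $\mathbf 1_i$ be the $i$-th unit vector of $\mathbb Z^{k+1}$. The likelihood ratio of $C(T)+\mathbf 1_i$ with respect to $C(T+1)$ at a point $y$ is $(k+1)y_i/(T+1)$. Under $C(T+1)$ it has mean $1$ and variance $k/(T+1)$. Hence
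$$d_{TV}\bigl(C(T)+\mathbf 1_i,\,C(T+1)\bigr)\le\tfrac12\sqrt{k/(T+1)}.$$
By translation, the same bound holds between $C(T+1)-\mathbf 1_i$ and $C(T)$. Apply these bounds to the at most $W$ unit changes made by an admissible input. The players' counts, and so their stream, are within total variation distance $\frac W2\sqrt{k/(N-W)}\le\varepsilon'$ of those of $\sigma_x$.

We have a $K$-message protocol with failure probability at most $\delta+\varepsilon'$, and Theorem 9 completes the proof. □

**Corollary 12.** *Under the hypotheses of Theorem 10 or Theorem 11 with $K=2^S$, there is a sketch with $|G|\le(1+\varepsilon)2^S$ and failure probability at most $\delta+2\varepsilon$ such that*

1. *it is uniform on a list of $O(\varepsilon^{-2}n\log m)$ deterministic sketches;*
2. *for each of them, $\phi(x)$ is a function of the integer vector $Ax$, where $A$ is a $0/1$ matrix with at most $2S+2$ rows.*

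The proof is in Appendix A.

## References

[1] Y. Ai, W. Hu, Y. Li, and D. P. Woodruff. New characterizations in turnstile streams with applications. In *CCC*, 2016.

[2] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.*, 296:625–635, 1993.

[3] A. Bandekar, A. Sharma, and S. Velusamy. A new characterization of streaming decidability of Boolean CSPs under deletions. arXiv:2611.07309, 2026.

[4] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 68(4):702–732, 2004.

[5] M. Braverman and A. Rao. Information equals amortized communication. In *FOCS*, 2011.

[6] A. Chakrabarti, G. Cormode, and A. McGregor. Robust lower bounds for communication and stream computation. In *STOC*, 2008.

[7] M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Math. J.*, 113(3):399–419, 2002.

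[8] S. Ganguly. Lower bounds on frequency estimation of data streams. In *CSR*, 2008.

[9] S. A. Goreinov and E. E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.*, 280:47–51, 2001.

[10] D. R. Grayson. Reduction theory using semistability. *Comment. Math. Helv.*, 59:600–634, 1984.

[11] K. Hosseini, S. Lovett, and G. Yaroslavtsev. Optimality of linear sketching under modular updates. In *CCC*, 2019.

[12] R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 28(1):173–176, 2014.

[13] C. Jiang, Y. Liu, and H. Yu. Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. In *FOCS*, 2026. Preprint, April 2026.

[14] J. Kallaugher and E. Price. Separations and equivalences between turnstile streaming and linear sketching. In *STOC*, 2020.

[15] Y. Li, H. L. Nguyễn, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In *STOC*, 2014.

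[16] I. Newman. Private vs. common random bits in communication complexity. *Inf. Process. Lett.*, 39(2):67–71, 1991.

[17] O. Regev and N. Stephens-Davidowitz. A reverse Minkowski theorem. *Ann. of Math.*, 199(1):1–49, 2024.

## A Omitted Proofs

*Proof of Proposition 1.* For $y\in\operatorname{span}\Lambda$, Poisson summation gives
$$\rho(\Lambda+y)=\frac1{\det\Lambda}\sum_{z\in\Lambda^*}\rho(z)\chi(z\cdot y).$$
This proves part 1, and also $\rho(\Lambda+y)\le\rho(\Lambda)$. Summing the latter inequality for $\Lambda'$ over its cosets in $\Lambda$ proves part 2. For part 3, $\rho(\Lambda^*)/\det\Lambda\le\rho(\Lambda^*/t)/\det\Lambda=t^d\rho(t\Lambda)$.

For part 4, a volume argument shows that at most $(2j+3)^d\le5^{jc^2}$ lattice points have length less than $(j+1)c$, for $j\ge1$. Thus
$$\rho(\Lambda)-1\le\sum_{j\ge1}5^{jc^2}e^{-\pi j^2c^2}\le\sum_{j\ge1}e^{-3jc^2/2}\le e^{-c^2}.$$

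For part 5, Poisson summation gives $\rho(\mathbb Z/R)=R\rho(R\mathbb Z)\ge R$ and $\hat\gamma_1(t)=\rho(R(\mathbb Z+t))/\rho(R\mathbb Z)$. Also $\rho(R(\mathbb Z+t))\le2\exp(-\pi R^2\|t\|_{\mathbb T}^2)\sum_{j\ge0}e^{-\pi j^2}$.

For part 6, completing the square and using $\rho(\Lambda+y)\le\rho(\Lambda)$ gives $\mathbb E\,e^{ua}\le\exp(u^2R^2/(4\pi))$ for all real $u$. Both bounds follow. □

*Proof of Corollary 12.* The first part is Newman's argument [16], as used in [15]. Draw $O(\varepsilon^{-2}n\log m)$ independent copies of the sketch. By Hoeffding's inequality and a union bound over $\mathcal D$, with positive probability every $x\in\mathcal D$ is answered wrongly by at most a $\delta+2\varepsilon$ fraction of them. Fix such a list.

For the second part, write $G\simeq\bigoplus_i\mathbb Z/(p_i)$ with $p_i\ge2$. Then $\phi(x)_i=a_i\cdot x\bmod p_i$ for some $a_i\in\{0,\ldots,p_i-1\}^n$. Replace $a_i$ by its $\lceil\log_2p_i\rceil\le2\log_2p_i$ rows of binary digits. The total number of rows is at most $2\log_2|G|\le2S+2$. □

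## B The Factor $1+\varepsilon$ Is Necessary

**Theorem 13.** *Let $P$ be the problem of computing $x\bmod2\in(\mathbb Z/2)^n$ on $\mathcal D=Q$.*

1. *For $1\le b<2^n$, there is an algorithm with $2^n-b$ states whose failure probability on streams of length at most $L$ is at most $(L+1)b/2^n$.*
2. *Every linear sketch in which always $|G|<2^n$ fails with probability at least $1/4$ on some $x\in Q$.*

Taking $b=1$ and $\delta=1/8$ shows that Theorem 10 is false with the conclusion $|G|\le K$ if $L<2^{n-3}$ and $\varepsilon<1/8$. Taking $b=\lceil\varepsilon2^n\rceil$ shows that the theorem as stated needs $L+1>1/(16\varepsilon)$ when $2^{-n}\le\varepsilon\le1/16$.

*Proof.* For the first part, forbid $b$ elements of $(\mathbb Z/2)^n$ and draw a uniform $z\in(\mathbb Z/2)^n$. Store the current value of $x+z\bmod2$, moving to an arbitrary allowed state if this value is forbidden. Output the state minus $z$. Each of the at most $L+1$ values is forbidden with probability $b/2^n$.

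For the second part, fix a deterministic sketch with $|G|<2^n$. We may assume that $\phi$ is onto. Let $x,y$ be independent and uniform in $\{0,1\}^n$. Both $x$ and $x-2y$ lie in $Q$ and have answer $x$. It suffices to show that the success probabilities on these two inputs sum to at most $3/2$.

If $2G=0$, then $|G|$ is a power of two, so $|G|\le2^{n-1}$. Each success probability is then at most $1/2$. Otherwise $2\phi(e_j)\ne0$ for some $j$, so $2\phi(y)\ne0$ with probability at least $1/2$. Fix such a $y$. For each $x$, the elements $\phi(x)$ and $\phi(x-2y)$ are distinct, and each success puts one of them in $\mathrm{dec}^{-1}(x)$. These preimages are disjoint, so the total number of successes over all $x$ is at most $|G|<2^n$. The two conditional success probabilities thus sum to at most $1$. For any other $y$ they sum to at most $2$. □

## C Direct Sums

Let $\mathrm{Lin}_\delta(P)$ be the infimum of $\mathbb E\log_2|G|$ over linear sketches for $P$ with failure probability at most $\delta$. Consider streams that update $(x^1,\ldots,x^t)\in(\mathbb Z^n)^t$. An algorithm *solves $t$ copies of $P$ with failure probability $\delta$* if it outputs $t$ answers and, for each $j$ with $x^j\in\mathcal D$, the $j$-th answer is valid with probability at least $1-\delta$. No promise is made about the other vectors.

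The proof below combines Lemma 8 with the usual chain-rule argument for direct sums [4]. The statement is an analogue of the theorem that information equals amortized communication [5].

**Theorem 14.** *Let $L$ be as in Theorem 10.*

1. *If an algorithm with $2^S$ states solves $t$ copies of $P$ with failure probability $\delta$ on all streams of length at most $tL$, then $S/t\ge\mathrm{Lin}_{\delta+\varepsilon}(P)-\varepsilon$.*
2. *For all sufficiently large $t$, an algorithm with $2^S$ states, where $S/t\le\mathrm{Lin}_\delta(P)+\varepsilon$, solves $t$ copies with failure probability $\delta+\varepsilon$ on streams of every length.*

*Proof.* For the first part, use the parameters for $\varepsilon/4$. Feed the algorithm $k$ blocks $X_i=(X_i^1,\ldots,X_i^t)$ with all $X_i^j\sim\gamma_B$ independent. Choose $j$ uniformly in $[t]$, put $Y=\sum_iX_i^j$, feed $x-Y$ to copy $j$ alone, and read the $j$-th answer. The stream has length at most $tL$.

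Let $\omega$ comprise the random bits of the algorithm, and let $\Pi$ be the sequence of states after the $k$ blocks. Given $(\omega,\Pi)$, the blocks are independent, and $X_i$ has the distribution $\gamma_B^{\otimes t}$ conditioned on a set $A_i$. Let $\tau$ consist of $\omega$, $\Pi$, $j$ and all $X_i^{j'}$ with $j'<j$. The additional conditioning concerns each block separately, so $X_1^j,\ldots,X_k^j$ are independent given $\tau$. The chain rule for relative entropy gives
$$\mathbb E\,h(\tau)=\frac1{kt}\sum_i\mathbb E\ln\frac1{\gamma_B^{\otimes t}(A_i)}=\frac{H(\Pi\mid\omega)}{kt}\le\frac{S\ln2}t .$$
The answer is a function of $\tau$ and $x-Y$. Lemma 8 therefore gives a sketch with failure probability at most $\delta+\varepsilon$ and $\mathbb E\log_2|G|\le S/t+\varepsilon$.

For the second part, draw $t$ independent copies of a sketch with failure probability at most $\delta$ and expected size at most $\mathrm{Lin}_\delta(P)+\varepsilon/2$. For large $t$, the law of large numbers shows that their total size is at most $t(\mathrm{Lin}_\delta(P)+\varepsilon)$ with probability at least $1-\varepsilon$. Maintain them if this holds, and answer arbitrarily otherwise. □
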